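# Learning and Then Forgetting the Stackelberg Equilibrium under Misspecified Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active inverse methods estimate a boundedly rational follower's cost by maximum likelihood, taking the rationality coefficient $\lambda$ as an input. We ask what happens in a quadratic Stackelberg game when this input is wrong by a fixed factor and the follower is nearly rational. After an initial experiment the leader finds the Stackelberg equilibrium, and then slowly abandons it. First, in every dimension, we prove that its distance from the equilibrium grows like $\lambda^{-1/3}(\log t)^{2/3}$, and we identify the constant and the direction. The loss therefore returns to order one after $\exp(\Theta(\sqrt\lambda))$ times the length of the experiment. Next, for a scalar action, we determine the whole limiting trajectory, which ends at a wrong action and stays there. Finally, we show that the best long-run loss attainable by forced exploration has order $\lambda^{-2/3}$.

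## 1. Introduction

Quantal response [2] is a standard model of bounded rationality, and its randomness helps a leader to infer a follower's cost [3, 4]. Chen, Lei, Mu, Hong and Qi [1] proposed an active inverse method in which the leader repeatedly computes the maximum likelihood estimate (MLE) and minimizes its estimated cost minus a vanishing Fisher information bonus. For quadratic games they obtain convergence to the Stackelberg equilibrium. The methods of [1, 3, 4] are all given the true rationality coefficient.

That input can matter. Zhang [5, Proposition D.3 and Corollary D.4] showed that a fixed error in it can cause linear regret in games with finitely many actions, and designed a method that does not need it. More generally, the possible limits of misspecified learning are Berk–Nash equilibria [6], and convergence to them is studied in [7, 8]. Even correctly specified learners may stop at a wrong action [9, 10]. Closest in mechanism are the escape dynamics of Cho, Williams and Sargent [11] and bursting in adaptive control [12]. In both, the learner's own movement supplies the excitation that temporarily corrects its model.

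These results do not say how long a leader that has already learned the equilibrium will keep it. In the quadratic game of [1], one unknown matrix determines both the slope of the follower's response and its covariance. The MLE thus reads the slope from two sources. Variation in the leader's actions gives the correct slope, while the scatter of the responses gives a wrong one if $\lambda$ is wrong. A leader that stands still comes to rely on the scatter and starts to move, and moving restores the correct information.

In this paper, we solve the resulting dynamics for large $\lambda$. To our knowledge, neither their time scale nor their trajectory has been determined before. The contributions are as follows.

1. We prove an exact law of departure from the equilibrium in every dimension (Theorem 1). The main tool is a Lyapunov function for a parameter-free limit system.
2. For a scalar action, we find the limiting trajectory uniformly over the infinite horizon (Theorem 2).
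3. We prove matching bounds on the long-run loss under forced exploration (Theorem 3).

Section 2 formulates the problem. Section 3 derives the dynamics and states the departure law, and Section 4 treats the long run. Section 5 proves the departure law. Section 6 gives examples, and Section 7 concludes.

*Notation.* We write $|\cdot|$ for the Euclidean or operator norm, and $|x|_C^2=x^\top Cx$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and positive constants $c$, may depend on the fixed data of Section 2, but not on $\lambda$, $N$ or time. Throughout, $\lambda$ is sufficiently large.

## 2. Problem formulation

### 2.1 Quadratic Stackelberg games with bounded rationality

The leader chooses $u$ in a compact convex set $U\subset\mathbb R^n$, and the follower responds with $v\in\mathbb R^h$. The leader's cost $J^L(u,v)$ is a known quadratic polynomial. The follower's cost is

$$J^F(v,u)=\tfrac12v^\top Qv+v^\top(Ru+b),$$

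where $Q\succ0$, and $R$ is known and has full column rank. The true values are $Q_0$ and $b_0$. We treat two cases together.

* **Case K.** The unknown is $\theta=Q$. The vector $b=b_0$ is known and lies outside the range of $R$.
* **Case U.** The unknown is $\theta=(Q,b)$.

Case K covers the quadratic game of [1], with injective coupling, played on a face of its action box. That box excludes the origin and the expected cost is a positive definite form, so the equilibrium lies on a proper face.

The leader believes that the response density is proportional to $\exp(-\lambda J^F)$. The true coefficient is $\lambda/\kappa$, where $\kappa>0$ is fixed and $\kappa\ne1$. Since the MLE is equivariant under linear changes of $v$, we choose coordinates in which $Q_0=I$. With $z(u)=Ru+b_0$, the responses are

$$v_t=-z(u_t)+\sqrt{\kappa/\lambda}\;\xi_t,\qquad \xi_t\ \text{i.i.d. standard normal}.$$

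Up to a constant, the leader's expected cost is $J^L(u,-z(u))$. Let $C$ be its Hessian.

**Assumption 1.** For every symmetric $K$ with spectrum in the closed interval between $1$ and $\kappa$, the function $u\mapsto J^L(u,-KRu)$ has a positive definite Hessian. The minimizer $u^*$ of the expected cost is an interior point of $U$.

The first condition holds for $\kappa$ near $1$ whenever $C\succ0$, and for all $\kappa$ if $J^L$ is strictly convex. The loss relative to the Stackelberg equilibrium is $\ell(u)=\frac12|u-u^*|_C^2$.

### 2.2 The problem of learning with a wrong coefficient

We study Algorithm 2 of [1], preceded by an experiment that lets the leader learn the equilibrium.

**Algorithm 1.**

1. In rounds $1,\dots,N$, make complete passes through a fixed finite list of points of $U$ that is not contained in a hyperplane.
2. For $t\ge N$, compute the MLE $\hat\theta_t$ over all $Q\succ0$ (and all $b$ in Case U), using the coefficient $\lambda$ and all $t$ observations. Play
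$$u_{t+1}\in\arg\min_{u\in U}\ \mathcal J(u\mid\hat\theta_t)-\rho_t\mathcal H(u\mid\hat\theta_t).$$

Here $\mathcal J$ is the estimated expected cost. As in [1], $\mathcal H$ is the trace, the normalized determinant or the least eigenvalue of the Fisher information matrix.

**Assumption 2.** $N\ge\lambda^3$, and $0\le\rho_t\le\bar\rho/t$ for a fixed $\bar\rho$.

The experiment may be arbitrarily long. The bound on $\rho_t$ includes the schedule simulated in [1].

For $m\in U$, let $\Pi(m)$ be the orthogonal projection onto $z(m)^\perp$ in Case K, and the identity in Case U. Define

$$R_m=\Pi(m)R,\qquad R_m^\sharp=R_m(R_m^\top R_m)^{-1},\qquad y(m)=(\kappa-1)R_m^{\sharp\top}\nabla_vJ^L(m,-z(m)).$$

**Assumption 3.** $y^*:=y(u^*)\neq0$.

In Case U this is equivalent to $\nabla_uJ^L(u^*,-z(u^*))\ne0$. It says that the leader would want to deviate if the response were frozen. Assumptions 1–3 are in force below.

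## 3. Departure from the Stackelberg equilibrium

### 3.1 The misspecified estimate

Write $z_j=z(u_j)$. Let $\bar v,\bar z,\bar\xi$ be averages over the first $t$ rounds in Case U, and zero in Case K. Put

$$A=\frac\lambda t\sum_{j\le t}(z_j-\bar z)(z_j-\bar z)^\top,\qquad S=\frac\lambda t\sum_{j\le t}(v_j-\bar v)(v_j-\bar v)^\top .$$

After maximizing over $b$ in Case U, the MLE maximizes the strictly concave function $\log\det Q-\operatorname{tr}(QS)-\operatorname{tr}(Q^{-1}A)$. Hence $\hat K=\hat Q^{-1}$ solves

$$\hat KA\hat K+\hat K=S,\tag{1}$$

and the fitted mean response is $\bar v-\hat K(z(u)-\bar z)$.

For $\zeta\ge0$, let $k(\zeta)$ be the positive root of $\zeta k^2+k=\zeta+\kappa$, and set $g=(k-1)/(\kappa-1)$. Direct calculation gives

$$\frac1{g(\zeta)}=2\zeta+\frac{\kappa+1}{k(\zeta)+1},\qquad \frac{dk}{d\zeta}=\frac{1-k^2}{2\zeta k+1}.\tag{2}$$

Thus $g$ decreases from $1$ to $0$ with negative derivative, and $k$ and $1/g$ are Lipschitz.

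**Lemma 1.** For any history-dependent actions in $U$, there is an event $\mathcal G$ of probability at least $1-1/\lambda$ on which

$$|\hat K-k(A)|+|\bar v+\bar z|\lesssim\sqrt{\log t/t}\qquad\text{for all }t\ge N .$$

*Proof.* Put $\epsilon_t=\sqrt{\log t/t}$. We have $S=A-\sqrt\kappa(P+P^\top)+\kappa\Xi$, where

$$P=\frac{\sqrt\lambda}t\sum_j(z_j-\bar z)\xi_j^\top,\qquad \Xi=\frac1t\sum_j(\xi_j-\bar\xi)(\xi_j-\bar\xi)^\top.$$

Gaussian and chi-square tail bounds, with a union bound, give $|\Xi-I|+|\bar\xi|\lesssim\epsilon_t$ for all $t\ge N$, with probability at least $1-1/(2\lambda)$.

We use the following bound [13, Theorem 1]. Let $\phi_j$ be predictable vectors, let $\varepsilon_j$ be conditionally standard normal, and put $M_t=I+\sum_{j\le t}\phi_j\phi_j^\top$. With probability at least $1-\delta$, for all $t$,

$$\Big|\sum_{j\le t}\phi_j\varepsilon_j\Big|^2_{M_t^{-1}}\le\log\det M_t+2\log(1/\delta).$$

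Apply it to each coordinate of $\xi_j$, with $\phi_j=(\sqrt\lambda z_j,1)$ and $\delta=1/(2h\lambda)$. The right side is $O(\log t)$. For $w\in\mathbb R^h$, the vector $(w,-\sqrt\lambda\,w^\top\bar z)$ has squared $M_t$-norm at most $t|w|_{A+I}^2$. By Cauchy–Schwarz, $|P^\top w|\lesssim\epsilon_t|w|_{A+I}$. Therefore, uniformly in $w$,

$$w^\top Sw=(1+O(\epsilon_t))\,w^\top(A+\kappa I)w.$$

Let $K=k(A)$, so that $KAK+K=A+\kappa I$. If $\hat Kw=rKw$ with $w\neq0$, then (1) gives

$$w^\top Sw=r^2w^\top KAKw+r\,w^\top Kw.$$

This is at least $r\,w^\top(A+\kappa I)w$ when $r\ge1$, and at most that quantity when $r\le1$. So every eigenvalue of $K^{-1}\hat K$ is $1+O(\epsilon_t)$. Finally, $\bar v+\bar z=\sqrt{\kappa/\lambda}\,\bar\xi$. ∎

All remaining arguments are deterministic on $\mathcal G$.

### 3.2 Dynamics in logarithmic time

As in the differential equation method [7, 14], we use logarithmic time: a prime denotes $t\,d/dt$. Set $u(t)=u_{\lceil t\rceil}$. Let $m(t)$ and $Z(t)/\lambda$ be the mean and covariance of $u(\cdot)$ over $[0,t]$, and put $e=u-m$. Away from the integers we have exactly

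$$m'=e,\qquad Z'=\lambda ee^\top-Z.\tag{3}$$

Moreover, $A=RZR^\top$ in Case U, and $A=RZR^\top+\lambda z(m)z(m)^\top$ in Case K. We use these formulas for all real $t$. Define $H=R^\top g(A)R$ and the surrogate cost

$$\tilde J(u)=J^L\big(u,\,-z(u)-(\kappa-1)R_m^\sharp H(u-m)\big).$$

Let $\Gamma$ be its Hessian. Its gradient at $m$ is $C(m-u^*)-Hy(m)$, so its stationary point is $m+\hat e$, where

$$\hat e=\Gamma^{-1}\big(Hy(m)-C(m-u^*)\big).\tag{4}$$

**Lemma 2.** On $\mathcal G$, the following hold for $t>N$.

1. $H^{-1}=2Z+\chi$, where $\chi$ and $\Gamma$ have all eigenvalues $\asymp1$. Also $\Gamma=C+O(|H|)$.
2. $|\chi'|+|\Gamma'|\lesssim1+\lambda|He|^2$.
3. An action chosen by step 2 is within $\lambda^{-0.9}$ of the minimizer of $\tilde J$ over $U$.

*Proof.* Write $A=B\Lambda B^\top$. Here $(B,\Lambda)=(R,Z)$ in Case U, while $B=[z(m),R]$ and $\Lambda=\operatorname{diag}(\lambda,Z)$ in Case K. Put $G=g(A)$ and $B^+=(B^\top B)^{-1}B^\top$. The range of $B$ is invariant under $G$, so (2) gives

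$$(B^\top GB)^{-1}=2\Lambda+\tilde\chi,\qquad \tilde\chi=(\kappa+1)B^+(I+k(A))^{-1}B^{+\top}.$$

The eigenvalues of $\tilde\chi$ are $\asymp1$. In Case U, $\chi=\tilde\chi$. In Case K, block inversion gives

$$\chi=\tilde\chi_{22}-\tilde\chi_{21}(2\lambda+\tilde\chi_{11})^{-1}\tilde\chi_{12},$$

and shows that the first row and column of $B^\top GB$ are $O(1/\lambda)$. Now $GB=B^{+\top}(B^\top GB)$, and the last $n$ columns of $B^{+\top}$ form $R_m^\sharp$. Hence

$$GR=R_m^\sharp H+O(1/\lambda),\qquad\text{and in Case K,}\quad Gz(m)=O(1/\lambda).\tag{5}$$

Call the function $J^L(u,-\bar z-k(A)(z(u)-\bar z))$ the *noise-free fitted cost*. By (5), its coefficients differ from those of $\tilde J$ by $O(1/\lambda)$. Assumption 1 and the definition of $\tilde J$ now give part 1.

Next, $A'=\lambda dd^\top-A$, with $d=Re$ in Case U and $d=z(m)+Re$ in Case K. In an eigenbasis of $A$, the entries of $G'$ are those of $A'$ multiplied by divided differences $g[\zeta_i,\zeta_j]$. Since $1/g$ is Lipschitz, $|g[\zeta_i,\zeta_j]|\lesssim g(\zeta_i)g(\zeta_j)$. Together with (5), this yields

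$$|G'|\lesssim1+\lambda|Gd|^2\lesssim1+\lambda|He|^2 .$$

Both $\chi$ and $\Gamma$ are uniformly Lipschitz functions of $(m,G)$, which proves part 2.

On $\mathcal G$ the estimates stay in a fixed compact set, so $\mathcal H=O(\lambda)$. By strong convexity, the bonus moves the minimizer by $O(\sqrt{\lambda/t})$. Within one round, $m$ and $A$ change by $O(\lambda/t)$. Minimizers over $U$ of uniformly strongly convex quadratics are Lipschitz in the coefficients. Lemma 1 therefore gives

$$u(t)=\big(\text{minimizer over $U$ of the noise-free fitted cost}\big)+O\big(\sqrt{\lambda\log t/t}\big).\tag{6}$$

Part 3 follows because $t\ge\lambda^3$. ∎

By (4) and part 1, $m+\hat e-u^*=O(|H|)$. As $u^*$ is interior and $U$ is bounded, every action of step 2 satisfies

$$|u-u^*|\lesssim|H|+\lambda^{-0.9}.\tag{7}$$

### 3.3 The departure law

Put $s_t=\log\big(t/(N\lambda^{2/3})\big)$.

**Theorem 1 (Departure law).** For every $\varepsilon\in(0,1)$ there are $s_0,c_0,C_0>0$ such that, for all large $\lambda$ and all admissible $N$, the following hold with probability at least $1-1/\lambda$.

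1. If $t>N$ and $s_t\le s_0$, then $|u_t-u^*|\le C_0\lambda^{-1/3}$.
2. If $s_0\le s_t\le c_0\sqrt\lambda$, then

$$|u_t-u^*-r_ty^*|_C\le\varepsilon\,r_t|y^*|_C,\qquad r_t=\left(\frac{9\,s_t^2}{8\lambda\,|y^*|_C^2}\right)^{1/3}.$$

Thus the loss is at first $O(\lambda^{-2/3})$, and then follows

$$\ell(u_t)=(1+O(\varepsilon))\,\frac12\left(\frac{9\,|y^*|_C\,s_t^2}{8\lambda}\right)^{2/3}.$$

After the experiment, any sufficiently small fixed loss is first reached at a round $t=N\exp(\Theta(\sqrt\lambda))$. Neither the direction nor the leading constant depends on the experiment.

**Proof outline.** The proof is in Section 5.

*Step 1.* Near $t=N\lambda^{2/3}$, the rescaled process converges to a parameter-free system.

*Step 2.* A Lyapunov function excludes bounded oscillation in that system and gives its exact growth.

*Step 3.* A stability estimate extends this growth to logarithmic times of order $\sqrt\lambda$.

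## 4. Long-run behavior

### 4.1 The whole trajectory for a scalar action

Let $n=1$, with $h$ arbitrary. Define

$$q(m)=|R_m|^2,\qquad \varphi(m)=\frac{C(m-u^*)}{q(m)y(m)},\qquad W(m)=\frac{1-\varphi(m)}{q(m)\,\varphi(m)\,\big(2+(\kappa-1)\varphi(m)\big)}.$$

**Assumption 4.** There is an interior point $u_\kappa$ of $U$ with $\varphi(u_\kappa)=1$, such that $y$ and $d\varphi/dm$ do not vanish on the closed interval between $u^*$ and $u_\kappa$.

This holds for all $\kappa$ near $1$, because $\varphi$ is a fixed function with a simple zero at $u^*$, divided by $\kappa-1$. On that interval put

$$\mathcal T(x)=\Big|\int_{u^*}^xW(m)^{-1/2}\,dm\Big|.$$

The value $\mathcal T_\kappa=\mathcal T(u_\kappa)$ is finite, since $W$ has a simple zero at $u_\kappa$. Let $X$ be the inverse of $\mathcal T$ on $[0,\mathcal T_\kappa]$, and set $X=u_\kappa$ afterwards.

**Theorem 2 (Limiting trajectory).** Let $n=1$ and let Assumption 4 hold. For every $\varepsilon>0$, all large $\lambda$ and all admissible $N$, with probability at least $1-1/\lambda$,

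$$\sup_{t>N}\Big|u_t-X\Big(\frac{\log(t/N)}{\sqrt\lambda}\Big)\Big|\le\varepsilon .$$

*Proof.* Normalize so that $u^*=0$, $C=1$ and $y^*>0$. Fix a small $\gamma>0$. By Theorem 1 and Lemma 5 below, $m$ reaches $\gamma$ at a time $\tau$ with $\log(\tau/N)\asymp\gamma^{3/2}\sqrt\lambda$, and $|u|\lesssim\gamma$ on $(N,\tau]$. At time $\tau$ we have $Z\lesssim1/\gamma$ and $\sqrt\lambda\,e\asymp\gamma^{-1/2}$. From now on constants may depend on $\gamma$.

Let $m+F(m,Z)$ be the unconstrained minimizer of the noise-free fitted cost. For $m\in[0,u_\kappa+\gamma]$ and bounded $Z\geq0$, the function $F$ converges in $C^1$ to

$$F_\infty=\frac{qy}{\Gamma}\big(g(qZ)-\varphi\big),$$

where $\Gamma$ is evaluated at $H=q\,g(qZ)$, and the error is $O(1/\lambda)$. In Case U the two functions are equal. In Case K, restrict $A$ to the plane spanned by $R$ and $b_0$. There $A/\lambda$ has simple eigenvalues, so the eigenprojections are smooth in $(m,Z,1/\lambda)$ up to $1/\lambda=0$. So are the reciprocal of the large eigenvalue of $A$ and the small eigenvalue. The latter tends to $qZ$, because the determinant is $\lambda Z|z(m)|^2q$. Since $g$ is smooth in $1/\zeta$ at infinity, the claim follows.

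Put $Y=\sqrt\lambda F$, and consider the region

$$\gamma/2\le m\le u_\kappa+\gamma,\qquad Z\le\bar Z,\qquad -1/\lambda\le Y\le\bar Y.$$

Choose the constants $\bar Z$ and then $\bar Y\ge\sqrt{2\bar Z}$ large, so that the region contains the state at time $\tau$. For $t\ge\tau$, the error in (6) is $O(\lambda^{-10})$. Inside the region, (3) therefore gives

$$Y'=\sqrt\lambda\,(-F_Z)(Z-Y^2)+F_mY+O(\lambda^{-8}),\qquad g(qZ)=\varphi(m)+O(\lambda^{-1/2}).\tag{8}$$

Here $-F_Z\asymp1$ and $F_m=O(1)$. We check the boundaries of the region.

* The second relation in (8) excludes $m=u_\kappa+\gamma$, and excludes $Z=\bar Z$ if $\bar Z$ is large.
* At $Y=\bar Y$ we have $Y'<0$.
* At $Y=-1/\lambda$ with $Z\ge1/\lambda$, the first term dominates and $Y'>0$.
* At $Y=-1/\lambda$ with $Z<1/\lambda$, we have $m=u_\kappa+O(\lambda^{-1/2})$. Then $F_m\le-c$, so $Y'\ge c/\lambda-O(\lambda^{-3/2})>0$.

The only possible exit is thus $m=\gamma/2$.

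Consider the zone $m\le u_\kappa-\gamma$. There $W\ge c$, and (8) gives $Z=W(m)+O(\lambda^{-1/2})$. So $\tilde Y=Y-\sqrt{W(m)}$ satisfies

$$\tilde Y'=-\sqrt\lambda\,(-F_Z)\big(Y+\sqrt W\big)\tilde Y+O(1),\qquad Y+\sqrt W\ge c .$$

During the first unit of logarithmic time of any visit to this zone, $m$ moves by $O(\lambda^{-1/2})$. For the rest of the visit, $\tilde Y=O(\lambda^{-1/2})$, and hence

$$\big(\mathcal T(m)\big)'=\lambda^{-1/2}\big(1+O(\lambda^{-1/2})\big).$$

Consequently $m$ never falls to $\gamma/2$. It rises to $u_\kappa-\gamma$ at the stated speed, and afterwards remains within $2\gamma$ of $u_\kappa$. Also $u-m=O(\lambda^{-1/2})$ after time $\tau$. Since $X$ is uniformly continuous, choosing $\gamma$ small and then $\lambda$ large completes the proof. ∎

### 4.2 The price of permanent exploration

Let $n$ again be arbitrary. Allow the leader to override step 2 in some *forced* rounds, while still using all data in the MLE.

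**Theorem 3 (Forced exploration).** Each of the following holds with probability at least $1-1/\lambda$.

1. For any history-dependent choice of forced rounds and actions, with upper density at most $1/5$,
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\ell(u_t)\gtrsim\lambda^{-2/3}.$$
2. If the initial list is replayed once every $\lceil\lambda^{2/3}\rceil$ rounds, then the corresponding upper limit is $O(\lambda^{-2/3})$.

*Proof.* Lemmas 1 and 2 allow arbitrary past actions. Normalize $u^*=0$ and $C=I$, and put $\Delta^2=T^{-1}\sum_{t\le T}|u_t|^2$. We may assume that $\Delta$ is below a small constant.

For large $T$, at least $T/4$ rounds in $(T/2,T]$ are unforced, and one of them has $|u_t|\le2\Delta$. At that round $|m|^2+\operatorname{tr}Z/\lambda\le2\Delta^2$. Hence $|y(m)|\gtrsim1$ and

$$|Hy(m)|\gtrsim(1+\lambda\Delta^2)^{-1}.$$

By Lemma 2, the minimizer of $\tilde J$ over $U$ is interior, so it equals $m+\hat e$. Then (4) gives $|Hy(m)|\lesssim\Delta+\lambda^{-0.9}$. The two inequalities force $\Delta\gtrsim\lambda^{-1/3}$.

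Under the schedule in part 2, $Z\succeq c\lambda^{1/3}I$. By (7), each unforced round loses $O(\lambda^{-2/3})$. The forced rounds have density $O(\lambda^{-2/3})$ and bounded loss. ∎

## 5. Proof of the departure law

Change coordinates so that $u^*=0$ and $C=I$; the vector $y^*$ transforms like a displacement of $u$. Use $s=s_t$ as time, and put

$$y_0=y^*/|y^*|,\qquad\sigma=\big(|y^*|/(2\lambda)\big)^{1/3}.$$

**Lemma 3.** As $\lambda\to\infty$, the triple $(u/\sigma,\ m/\sigma,\ Z/(\lambda\sigma^2))$ converges uniformly on compact $s$-intervals, uniformly over $N$ and $\mathcal G$. The limit $(\delta,\mu,V)$ solves

$$\delta=V^{-1}y_0,\qquad f=\delta-\mu,\qquad\mu'=f,\qquad V'=ff^\top-V\tag{9}$$

on $\mathbb R$. As $s\to-\infty$, $\exp(-s)\delta$ has a nonzero limit, and $\exp(-s)f$ tends to half of that limit.

*Proof.* Use the same letters for the rescaled triple. The experiment gives $Z\succeq c\lambda(N/t)I$, that is, $V\succeq c\exp(-s)I$. By (7), $|\delta|\lesssim\exp(s)+\lambda^{-1/2}$ for $s>s_N$.

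Let $V_0\succ0$ be $(2/|y^*|)^{2/3}$ times the second moment matrix of the initial list. Then

$$\mu(s)=O\big(\lambda^{-1/3}\exp(-s)\big)+\int_{s_N}^s\exp(r-s)\,\delta(r)\,dr,$$

$$V(s)=\exp(-s)V_0+\int_{s_N}^s\exp(r-s)\,\delta(r)\delta(r)^\top dr-\mu(s)\mu(s)^\top .$$

By Lemma 2 and (4), $\delta=V^{-1}y_0+o(1)$ on compact intervals. There $\mu$ and $V$ are uniformly bounded and Lipschitz. By the Arzelà–Ascoli theorem, every sequence of paths with $\lambda\to\infty$ has a convergent subsequence. Its limit satisfies these equations with $s_N=-\infty$ and no error terms. This gives (9) and the behavior at $-\infty$.

It remains to show that the limit is unique. For two limits, let $\omega(s)=\sup_{r\le s}\exp(-r)|\delta_1(r)-\delta_2(r)|$, which is finite. The integral equations give $|V_1-V_2|\lesssim\exp(2s)\omega$. Since $|V_i^{-1}|\lesssim\exp(s)$, we obtain $\omega\lesssim\exp(3s)\omega$. So the limits agree for very negative $s$, and then everywhere by uniqueness for (9). ∎

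The next lemma is the central step.

**Lemma 4.** Let $\alpha=y_0^\top\delta$. As $s\to\infty$,

$$\alpha\sim(3s/2)^{2/3},\qquad \mu/\alpha\to y_0 .$$

Along some sequence $s_j\to\infty$, we also have $\sqrt\alpha f\to y_0$ and $\alpha\operatorname{tr}V\to1$.

*Proof.* Put $p=f^\top\delta$ and $\nu=f^\top V^{-1}f$. By Cauchy–Schwarz, $\nu\ge p^2/\alpha$. From (9),

$$\delta'=\delta-pV^{-1}f,\qquad\alpha'=\alpha-p^2,\qquad\big(\tfrac12|f|^2\big)'=p-p\nu-|f|^2 .$$

Whenever $p=0$, we have $p'=|\delta|^2>0$. Since $p>0$ near $-\infty$, it is always positive. Therefore

$$\Big(2\sqrt\alpha-\tfrac12|f|^2\Big)'=|f|^2+p\Big(\nu-\frac{p^2}\alpha\Big)+\frac{(p-\sqrt\alpha)^2(p+\sqrt\alpha)}\alpha\ \ge\ |f|^2 .$$

The differentiated function tends to zero at $-\infty$. With $\mathcal I(s)=\int_0^s|f|^2$, it follows that

$$\mathcal I+\tfrac12|f|^2\le2\sqrt\alpha\qquad(s\ge0).\tag{10}$$

If $\mathcal I$ is unbounded, then $\alpha\to\infty$. Otherwise $(\operatorname{tr}V)'=|f|^2-\operatorname{tr}V$ gives $\operatorname{tr}V\to0$, and again $\alpha\ge1/\operatorname{tr}V\to\infty$.

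Let $\beta=y_0^\top\mu$, so that $\beta'=y_0^\top f=\alpha-\beta$. By (10), $|\alpha-\beta|\le|f|\le2\alpha^{1/4}$, so $\beta\sim\alpha$. Define

$$D=\big|f-y_0/\sqrt\alpha\big|^2+\big(\operatorname{tr}V-1/\alpha\big),$$

which is a sum of two nonnegative terms. For large $s$,

$$|f|^2+\operatorname{tr}V=D+\frac{2(\alpha-\beta)}{\sqrt\alpha}=D+\big(4\sqrt\beta\big)'+o(1)|f|^2 .$$

Integrating, and using $\int_0^s\operatorname{tr}V\le\mathcal I+O(1)$ and (10), we get

$$\int_0^sD+4\sqrt\beta\ \le\ (2+o(1))\,\mathcal I+O(1)\ \le\ (4+o(1))\sqrt\alpha .$$

Hence $\int_0^sD=o(\sqrt\alpha)$ and $\mathcal I\sim2\sqrt\alpha$.

By the triangle inequality in $L^2[0,s]$, the function $\Psi=\int_0^s1/\alpha$ also satisfies $\Psi\sim2\sqrt\alpha$. Thus $\Psi'\sim4/\Psi^2$, so $\Psi^3\sim12s$ and $\alpha\sim(3s/2)^{2/3}$. Cauchy–Schwarz gives $\int_0^s|f-y_0/\sqrt\alpha|=o(s^{2/3})$. Integrating $\mu'=f$ now yields $\mu/\alpha\to y_0$. Finally, $\int_0^sD=o(\int_0^s1/\alpha)$ implies $\liminf\alpha D=0$, which gives the sequence $s_j$. ∎

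Lemma 3 covers only bounded intervals. On longer ones, $Z$ may become small in directions transverse to the motion, and (9) ceases to apply. We continue with a Lyapunov estimate of singular perturbation type [15].

**Lemma 5.** For every sufficiently small $\eta>0$ there are $s_0,\gamma_0>0$ with the following property. For fixed $\gamma\in(0,\gamma_0]$ and large $\lambda$, on $\mathcal G$, $|m|$ reaches $\gamma$ at a finite time after $s_0$. From $s_0$ until then,

$$m=\sigma(3s/2)^{2/3}\big(y_0+O(\eta)\big),\qquad e=\sigma^{3/2}|m|^{-1/2}\big(y_0+O(\eta)\big),$$

and $|e|\lesssim\eta|m|$ and $|Z|\lesssim1/|m|$. The implied constants do not depend on $\eta$ or $\gamma$.

*Proof.* Write $y=y(m)$, and define

$$x=Hy,\qquad a=y^\top x,\qquad\vartheta=(2\lambda a)^{-1/2},\qquad w=\hat e-\vartheta y,\qquad E=\frac{w^\top\Gamma w}{\vartheta^2}.$$

Thus $E$ measures the relative deviation of the velocity from $\vartheta y$. Choose $\gamma_0$ small and $L$ large, so that $\gamma_0+L^{-3/2}$ is a sufficiently small multiple of $\eta^2$. By Lemmas 3 and 4, we can take $s_0$ from the sequence $s_j$ so that, at $s_0$ and for large $\lambda$,

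$$E<\eta^2,\qquad|\hat e|<\eta|m|,\qquad|m|\ge L\sigma,\qquad|m|\operatorname{tr}Z\le|y^*|,$$

and the claimed formula for $m$ holds. Stop when $E=\eta^2$, or $|\hat e|=\eta|m|$, or $|m|=\gamma$. We show that only the last can occur.

*Bounds before stopping.* The point $m+\hat e$ lies in $U$, so $e=\hat e+\epsilon$ with $|\epsilon|\le\lambda^{-0.9}$. Since $\vartheta\gtrsim\lambda^{-1/2}$, we get $e=\vartheta(y^*+O(\eta))$. Hence $m$ stays within an angle $O(\eta)$ of $y^*$, and $|m|$ increases. By (4), $x=m+\Gamma\hat e$. It follows that

$$|x|\asymp|m|,\qquad a=(1+O(\eta))|y^*||m|,\qquad \vartheta\lesssim L^{-3/2}|m|.\tag{11}$$

In particular, $|\hat e|=\eta|m|$ cannot occur. Also $\lambda|e|^2\lesssim1/|m|$, so (3) gives $(|m|\operatorname{tr}Z)'\le O(1)-\frac12|m|\operatorname{tr}Z$. Therefore $|Z|\lesssim1/|m|$ and $H\succeq c|m|I$.

Put $\mathcal D=w^\top Hw/\vartheta^2$ and $\Omega=1+\lambda|He|^2$. Using $He=\vartheta x+H(w+\epsilon)$, we obtain

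$$\mathcal D\gtrsim|m|E,\qquad\Omega\lesssim1+\mathcal D/|m|.\tag{12}$$

*Derivative of $E$.* Differentiating $(2Z+\chi)x=y$ gives

$$x'=H\big(y-2\lambda(x^\top e)e+\omega\big),\qquad\omega=y'-\chi x-\chi'x .$$

By Lemma 2, $|\omega|\lesssim|m|\Omega\lesssim|m|+\mathcal D$. Put $\psi=x^\top(w+\epsilon)/(\vartheta a)$, which is $O(\eta)$. Then $x^\top e=\vartheta a(1+\psi)$, and

$$x'=-\psi x-(1+\psi)H(w+\epsilon)/\vartheta+H\omega .\tag{13}$$

Moreover, $a'=a-a(1+\psi)^2+O(|m|^2\Omega)$, so $\vartheta'/\vartheta=O(\Omega)$. Since $\Gamma\hat e'=x'-e-\Gamma'\hat e$, we find

$$\vartheta E'=2w^\top x'/\vartheta+O(\vartheta\Omega).$$

The three terms of (13) contribute to $w^\top x'/\vartheta$ as follows.

* The first contributes at most $(x^\top\epsilon)^2/(4\vartheta^2a)\lesssim|\epsilon|^2/\vartheta^2$.
* The second contributes at most $-\mathcal D/2+O(|\epsilon|^2/\vartheta^2)$.
* The third contributes $O(|m|\sqrt{\mathcal D}+\eta\mathcal D)$, because $|Hw|/\vartheta\lesssim\min(\sqrt{\mathcal D},\eta)$.

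Here $|\epsilon|^2/\vartheta^2\lesssim\lambda^{-0.8}|m|\lesssim|m|^2$. By (11) and (12), $\vartheta\Omega\lesssim L^{-3/2}(|m|+\mathcal D)$. Young's inequality now gives

$$\vartheta E'\le-\tfrac12\mathcal D+O\big(|m|^2+L^{-3/2}|m|\big)\le|m|\Big(-cE+O\big(\gamma+L^{-3/2}\big)\Big).$$

The right side is negative when $E\ge\eta^2/2$. Since $E$ is continuous and piecewise smooth, it cannot reach $\eta^2$.

Finally, (11) gives the formula for $e$, and hence $(|m|^{3/2})'=\frac32\sigma^{3/2}(1+O(\eta))$. Integration gives the formula for $m$ and shows that $|m|$ reaches $\gamma$. ∎

**Proof of Theorem 1.** Apply Lemma 5 with $\eta$ a small multiple of $\varepsilon$ and with $\gamma=\gamma_0$. The stopping time is at least $c_0\sqrt\lambda$ for some $c_0>0$. Since $u=m+e$ and $\sigma(3s_t/2)^{2/3}y_0=r_ty^*$, part 2 follows. Part 1 follows from (7) and $|H|\lesssim t/(\lambda N)=\lambda^{-1/3}\exp(s_t)$. ∎

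## 6. Examples

**A scalar game (Case U).** Let $n=h=1$, $R=Q_0=1$ and $J^L=\frac12u^2+v$. Let $U$ contain $1$ and $\kappa$ in its interior. All assumptions on the game hold for every $\kappa\ne1$, and

$$u^*=1,\qquad u_\kappa=\kappa,\qquad \mathcal T(x)=\Big|\int_1^x\sqrt{\frac{m^2-1}{\kappa-m}}\;dm\Big|.$$

The limiting loss is $(\kappa-1)^2/2$ per round, although the response noise vanishes as $\lambda\to\infty$. As $\kappa\to1$, we have $\mathcal T_\kappa\sim\pi|\kappa-1|/\sqrt2$, and the rescaled graph of $X$ tends to half an arch of a cycloid. Responses at the final action alone cannot expose the error. They have exactly the law predicted with coefficient $\lambda$, $Q=1/\kappa$ and a suitable $b$.

**A game of the form in [1] (Case K).** Take

$$J^L=u_1^2+\tfrac12u_2^2+u_1v_2,\qquad J^F=\tfrac12v^\top Qv+u_1v_1+u_2v_2,\qquad Q_0=I.$$

On the box $[1,3]\times[0,3]$ the equilibrium action is $(1,1)$. Let the leader play on the edge $u_1=1$. Then

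$$q(m)=\frac1{1+m^2},\qquad y(m)=\kappa-1,\qquad\varphi(m)=\frac{(m-1)(1+m^2)}{\kappa-1}.$$

For $\kappa=6$, Theorem 2 shows that the leader first learns $u_2=1$, then moves to $u_2=2$ and stays near it.

## 7. Conclusion

With a wrong rationality coefficient, the active inverse method keeps the Stackelberg equilibrium only while its past actions vary enough to outweigh the follower's scatter. Its own drift supplies that variation for a time exponential in $\sqrt\lambda$. We have found the exact departure law in every dimension, the whole trajectory for a scalar action, and the optimal order of the loss under forced exploration.

The results assume quadratic costs and an initial experiment. For $n\ge2$, Theorem 1 follows the leader until its loss reaches a constant independent of $\lambda$. Whether it then settles or can oscillate remains open.
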